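# The Price of Latent Matching: Sharp Rates for Wasserstein Autoencoders over All Latent Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein autoencoder (WAE) minimizes a reconstruction error plus a penalty that depends only on the latent codes. Existing analyses fix one penalty and bound the risk from above. We determine, up to logarithms, the smallest generation error that *any* latent penalty can guarantee. The usual unbiased MMD penalty attains it, once its kernel is replaced by an explicit kernel of Coulomb type. For classes of $2^H$ Lipschitz autoencoders and $n$ samples of intrinsic dimension $s$, this error is $H^{1/2-1/s}n^{-1/2}+(H/n^2)^{1/s}$. The first term is the minimax rate. The second is the price of matching distributions in the latent space, and it dominates exactly when $s>4$. We also find the optimal rate for Hölder encoders and generators. If they are equally smooth, the Coulomb WAE is minimax optimal in every latent dimension $\ell\ge2$. In an explicit range of unequal smoothness, no latent penalty is. Fixed Gaussian and inverse multiquadric kernels can guarantee no better than a logarithmic rate.

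## 1 Introduction

Many generative models avoid comparing distributions in the data space. They learn an encoder $E$ and a generator $G$ that reconstruct the data, and they penalize the discrepancy between the codes $E(X_1),\dots,E(X_n)$ and a prior $\nu$. Adversarial autoencoders (Makhzani et al., 2015), WAE-GAN and WAE-MMD (Tolstikhin et al., 2018), Sinkhorn autoencoders (Patrini et al., 2019) and Coulomb autoencoders (Sansone et al., 2020) all follow this principle, with different penalties.

Chakraborty and Bartlett (2024) analyzed two such penalties. They assume a true encoder of smoothness $\alpha_e$, a true generator of smoothness $\alpha_g$, a latent space of dimension $\ell$, and data of Minkowski dimension below $s$. For the Wasserstein penalty and $\alpha_g\ge1$, their risk bound is $n^{-1/\max\{2+\ell/\alpha_g,\;2+s/\alpha_e,\;\ell\}}$, up to logarithms. It controls the generation error when the fitted generators are uniformly Lipschitz. Their MMD bound gives no rate for generation, and they leave minimax optimality open.

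Whether WAEs are optimal cannot be decided by studying one penalty, since another might do better. We therefore optimize over all measurable functions of the codes. Our contributions are as follows.

- We construct a kernel for which WAE-MMD has a generation guarantee under an arbitrary prior, with exponents depending only on the intrinsic dimension (Lemma 1).
- We show that no latent penalty improves on it for Lipschitz classes of any size $2^H\le 2^n$. Latent matching costs nothing in dimension $s\le4$ and has a polynomial cost when $s>4$ (Theorem 2).
- We determine the best WAE rate in the periodic Hölder model with a uniform prior, and exactly when it equals the minimax rate (Theorem 3).
- We show that the kernels in common use can fail to give any polynomial rate (Proposition 4).

## 2 A Proof of Concept

Let $Z$ be a uniform angle, and encode it either as $Z$ or as $Z+\frac12\sin(Z+\omega)$. Both encodings are invertible, but the second never has the uniform law. Nevertheless, if the phase $\omega$ is uniform, the two codes form an exchangeable pair. No function of a single code can strictly prefer the correct encoding with probability above $1/2$.

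Now place such a distortion, with its own phase, in each of $\epsilon^{-s}$ latent cells of diameter $\epsilon$. The distorted autoencoder reconstructs perfectly and has generation error of order $\epsilon$. Exchangeability survives until two samples share a cell, which takes about $\epsilon^{-s/2}$ samples.

For $s=16$ and a choice between just two Lipschitz autoencoders, our results give the following worst-case sample sizes, up to logarithms.

| Method | Samples needed for error $\epsilon$ |
|---|---|
| Best estimator | $\epsilon^{-2}$ |
| WAE with the best latent penalty | $\epsilon^{-8}$ |
| WAE with a fixed Gaussian kernel | at least $e^{c/\epsilon}$ |

## 3 Background

### 3.1 Notation

The data space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and the latent space is $\mathbb T^\ell$ with $\ell\ge2$. Distances are written $|x-y|$. The cube $[0,1/2]^k$ is a Lipschitz retract of $\mathbb T^k$, so Lemma 1 also covers cubes.

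For a map between tori, $\|f\|_{(1)}$ is its Lipschitz constant. For $\alpha>1$, $\|f\|_{(\alpha)}$ is the larger of this constant and the $C^{\alpha-1}$ norm of $Df$. The space $C^\beta$ is defined using derivatives up to order $\lceil\beta\rceil-1$. The Wasserstein-1 distance is $W_1$.

Constants $c,C$ may depend on the fixed parameters of the model, but not on $n$ or $H$. The symbols $\lesssim$ and $\asymp$ hide constants. The symbols $\precsim$ and $\approx$ also hide powers of $\log n$. Throughout, $n$ is sufficiently large.

### 3.2 Wasserstein Autoencoders

Let $X_1,\dots,X_n$ be i.i.d. from $\mu$, with empirical measure $\hat\mu_n$. Let $\mathcal A$ be a class of pairs $(G,E)$.

A *latent penalty* is any measurable function $D:(\mathbb T^\ell)^n\to\mathbb R$. It may use independent randomness, such as samples from $\nu$. The associated WAE $(\hat G,\hat E)$ minimizes over $\mathcal A$ the objective
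$$
\widehat{\mathrm{Rec}}(G,E)+D\big(E(X_1),\dots,E(X_n)\big),\qquad \widehat{\mathrm{Rec}}(G,E)=\frac1n\sum_i|X_i-G(E(X_i))|^2 .
$$
Ties are broken uniformly at random. WAE-MMD with kernel $\mathcal K$ uses $D=\lambda\hat M$, where $\lambda>0$ is fixed and, with $Y_i=E(X_i)$,
$$
\hat M(E)=\frac1{n(n-1)}\sum_{i\ne j}\mathcal K(Y_i,Y_j)-\frac2n\sum_i\int\mathcal K(Y_i,z)\,d\nu(z)+\iint\mathcal K\,d\nu\,d\nu .
$$

A *problem* is a pair $(\mu,\mathcal A)$. For a family $\mathfrak P$ of problems, define
$$
\mathfrak R^{\rm WAE}_n(\mathfrak P)=\inf_D\sup_{\mathfrak P}\mathbb E\,W_1(\hat G_\sharp\nu,\mu),\qquad
\mathfrak R_n(\mathfrak P)=\inf_{\hat\mu}\sup_{\mathfrak P}\mathbb E\,W_1(\hat\mu,\mu).
$$
The penalty may depend on $n$, $\nu$ and $\mathfrak P$. The estimator $\hat\mu$ is any possibly randomized function of the sample and of $\mathcal A$. Thus $\mathfrak R_n\le\mathfrak R_n^{\rm WAE}$.

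## 4 Intrinsic Dimension and the Coulomb Kernel

A Lipschitz encoder and generator that invert each other make the supports of $\mu$ and $\nu$ bi-Lipschitz equivalent. These supports then have the same Minkowski dimension, so the kernel can be built from the prior alone.

For $u\in\mathbb T^\ell$ and $w\le1/8$, put
$$
\psi_{w,u}(y)=\prod_{k=1}^\ell\Big(1-\frac{|y_k-u_k|}w\Big)_+,\qquad q_{w,u}=\nu\big(u+[-2w,2w]^\ell\big)+w^\ell .
$$
For a dyadic cutoff $b\le1/8$, define
$$
\mathcal K_b(y,y')=\sum_{w\in\{1/8,\,1/16,\,\dots,\,b\}}w^{2-\ell}\int_{\mathbb T^\ell}\frac{\psi_{w,u}(y)\,\psi_{w,u}(y')}{q_{w,u}}\,du .
$$
This kernel is positive semidefinite. For uniform $\nu$ and $\ell\ge3$, it is comparable near the diagonal to the regularized Coulomb potential $(|y-y'|+b)^{2-\ell}$. We call WAE-MMD with this kernel the *Coulomb WAE*.

## 5 Theoretical Analyses

### 5.1 Assumptions and Error Decomposition

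Fix $\alpha_e,\alpha_g,L\ge1$ and $s\ge2$. The first assumption is the realizability condition of Chakraborty and Bartlett.

**A1.** There are maps with $\|\tilde G\|_{(\alpha_g)}\le L$ and $\|\tilde E\|_{(\alpha_e)}\le L$ such that $\tilde E_\sharp\mu=\nu$ and $\tilde G\circ\tilde E=\mathrm{id}$ holds $\mu$-a.e.

**A2.** For every $w\le1$, the support of $\nu$ is covered by $Lw^{-s}$ balls of radius $w$.

**A3.** The class $\mathcal A$ is finite, and its members satisfy the norm bounds in A1.

Corollary 5 treats infinite classes of networks. Define the population risk and the misspecification error by
$$
V(G,E)=\int|x-G(E(x))|\,d\mu+W_1(E_\sharp\mu,\nu),
$$
$$
\Delta_{\rm miss}=\inf_{(G,E)\in\mathcal A}\ \|E-\tilde E\|_{L^\infty(\mu)}\vee\|G-\tilde G\|_{L^\infty(\nu)} .
$$
As in Patrini et al. (2019), the triangle inequality through $(G\circ E)_\sharp\mu$ gives
$$
W_1(G_\sharp\nu,\mu)\le L\,V(G,E).\tag{1}
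$$

**Lemma 1 (Oracle inequality).** *Assume A1–A3 and $\log|\mathcal A|\precsim H$, where $1\le H\le n$. Let $b\ge\Delta_{\rm miss}\vee\frac18(H/n^2)^{1/s}$. Any pair that minimizes the Coulomb WAE objective to within $\Delta_{\rm opt}$ satisfies*
$$
\mathbb E\,V(\hat G,\hat E)\precsim b+H^{1/2-1/s}n^{-1/2}+\sqrt{\Delta_{\rm opt}} .
$$

### 5.2 Main Results

In the lower bounds, $L$ exceeds a constant determined by $\nu$, $d$ and the exponents.

For an integer $1\le H\le n$, let $\mathfrak L(H)$ consist of the problems satisfying A1–A3 with $\alpha_e=\alpha_g=1$, $|\mathcal A|\le2^H$ and $(\tilde G,\tilde E)\in\mathcal A$.

**Theorem 2 (Lipschitz autoencoders).** *Let $d\ge\ell$ and $\nu=\mathrm{Unif}(\mathbb T^2)\otimes\nu'$, where $\nu'(B(v,r))\asymp r^{s-2}$ for $v\in\operatorname{supp}\nu'$ and $r\le1$. Then*
$$
\mathfrak R_n(\mathfrak L(H))\approx\frac{H^{1/2-1/s}}{\sqrt n},\qquad
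\mathfrak R_n^{\rm WAE}(\mathfrak L(H))\approx\frac{H^{1/2-1/s}}{\sqrt n}+\Big(\frac H{n^2}\Big)^{1/s}.
$$
*The Coulomb WAE with $b\asymp(H/n^2)^{1/s}$ attains the second rate. Both upper bounds hold for every prior satisfying A2.*

The theorem includes the uniform prior, for which $s=\ell$, and priors of every real dimension $s\in[2,\ell]$.

**Remark (Dimension four).** The ratio of the two terms is $(n/H)^{1/2-2/s}$. For $s\le4$, the Coulomb WAE is as accurate as any estimator. For $s>4$, every latent penalty loses this factor, even if the class has only two elements.

For the Hölder model, let $\nu$ be uniform and put $h=n^{-1/(2\alpha_e+\ell-2)}$. Let $\mathfrak H$ consist of the problems satisfying A1 and A3 in which $\Delta_{\rm miss}\le h^{\alpha_e}$ and $\mathcal A$ has at most $\exp(h^{-\ell}\log^2n)$ distinct encoders. A single class meets these requirements for all $\mu$ satisfying A1 (Appendix B.5). The rate of $\mathfrak R_n(\mathfrak H)$ below is therefore also the ordinary minimax rate under A1.

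**Theorem 3 (Hölder autoencoders).** *Let $\alpha_e\ge\alpha_g>1$ and $d\ge\ell+2$. Then*
$$
\mathfrak R_n^{\rm WAE}(\mathfrak H)\approx r_n:=n^{-\frac{\alpha_g}\ell}+n^{-\frac{\alpha_e}{2\alpha_e+\ell-2}}+n^{-\frac{2\alpha_g}{4\alpha_g+\ell-4}},
$$
*and the Coulomb WAE with $b\asymp r_n^{1/\alpha_g}$ satisfies $\mathbb E\,V(\hat G,\hat E)\precsim r_n$. The unrestricted risk $\mathfrak R_n(\mathfrak H)$ is given, up to logarithms, by the first two terms. Consequently, the two risks differ by a power of $n$ if and only if*
$$
\ell>4,\qquad\alpha_g>1+\frac\ell4,\qquad\alpha_e>\frac{2(\ell-2)}{\ell-4}\,\alpha_g .
$$

**Remark (Equal smoothness).** If $\alpha_e=\alpha_g=\alpha$, the Coulomb WAE attains the minimax rate $n^{-\alpha/(2\alpha+\ell-2)}$. Distributions with $1<\alpha_e<\alpha_g$ fall under this case after enlarging $L$. Indeed, mollify $\tilde E$ at a small fixed scale to obtain $E_0$. Then $E_0\circ\tilde G$ is $C^1$-close to the identity, and $(E_0\circ\tilde G)^{-1}\circ E_0$ is a true encoder of smoothness $\alpha_g$.

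**Remark (Penalties that know the class).** The lower bound for the third term uses only two encoders, both coordinate projections. Its bad pair is a global minimizer over these two encoders and the *entire* Hölder ball of generators. That class is fixed in advance, and only the data distribution depends on the penalty.

### 5.3 Related Work

Earlier WAE guarantees, due to Chakrabarty and Das (2021), Chakrabarty et al. (2023) and Chakraborty and Bartlett (2024), are upper bounds for particular penalties. The rate $r_n$ is polynomially faster than the bound quoted in Section 1. Our classes carry norm constraints, whereas the ReLU classes behind that bound do not. Sansone et al. (2020) proposed Coulomb kernels for autoencoders, motivated by optimization.

The rate $n^{-\alpha/(2\alpha+\ell-2)}$ is known for estimators that work in the data space (Niles-Weed and Berthet, 2022; Tang and Yang, 2023a), including Wasserstein GANs (Stéphanovitch et al., 2024). Tang and Yang also obtain the support term $n^{-\alpha_g/\ell}$. We use $\mathfrak R_n$ as a benchmark and evaluate it by the methods of those papers and of Yatracos (1985).

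The additional terms in $\mathfrak R_n^{\rm WAE}$ have the form of testing rates. See Ingster (1987) and Tang and Yang (2023b) for smooth alternatives, and Diakonikolas et al. (2018) for testing at high confidence. Our kernel combines the multiscale reduction of Do Ba et al. (2011) with a debiased chi-square statistic like that of Acharya et al. (2015). The weakness of fixed kernels for testing was shown by Balasubramanian et al. (2021).

### 5.4 Proof Overview

The upper bounds rest on an asymmetry. Every bad encoder must receive a large penalty, but only one good encoder needs a small one. It therefore suffices to prove an exponential bound on the *lower* tail of $\hat M$, and Lemma 9 does so for arbitrary code distributions. For smooth encoders, translation invariance lets us chain over their derivatives, which gives a sharper bound.

Testing lower bounds do not directly apply to WAEs. A WAE compares several encodings of the *same* sample, and it might order them correctly even if their laws are almost identical. For Theorem 2 we construct two encodings that are exactly exchangeable. For Theorem 3 we show that $O(\log n)$ smooth measure-preserving maps can resample two coordinates of all $n$ codes. One of these maps must change the rank of the penalty enough to conceal an undetectable distortion.

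### 5.5 Implications of the Theoretical Results

**Encoding, decoding and generation.** The Coulomb WAE bounds control $V$. By (1), they cover reconstruction, matching of the prior and generation simultaneously.

**The usual kernels.** Gaussian and inverse multiquadric kernels, evaluated at the chordal distance on the torus, satisfy the hypothesis of the next result.

**Proposition 4.** *Let $\nu$ be uniform and $d\ge\ell$. Let $\mathcal K(y,y')=\kappa(y-y')$, where $\kappa$ is fixed, even and real analytic, with $\hat\kappa(e_1)\neq0$. For each $\alpha\ge1$ and each large $n$, there is a problem satisfying A1–A3, with $\alpha_e=\alpha_g=\alpha$, $|\mathcal A|=2$ and $\Delta_{\rm miss}=0$, on which WAE-MMD has*
$$\mathbb E\,W_1(\hat G_\sharp\nu,\mu)\gtrsim(\log n)^{-\alpha}.$$

**Neural networks.** The number of weights plays the role of $H$.

**Corollary 5.** *Assume A1 and A2 on cubes. Let $\mathcal A$ be any class of pairs of $L$-Lipschitz ReLU networks with depth $O(\log n)$ and at most $W\le n$ nonzero parameters, each bounded by a fixed power of $n$. If $b\ge2\Delta_{\rm miss}\vee\frac18(W/n^2)^{1/s}$, the Coulomb WAE satisfies*
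$$
\mathbb E\,W_1(\hat G_\sharp\nu,\mu)\precsim b+W^{1/2-1/s}n^{-1/2}+\sqrt{\Delta_{\rm opt}} .
$$

## 6 Discussions and Conclusion

Among all penalties computed from the codes, an explicit MMD gives the best uniform guarantee. No latent discriminator or optimal transport solver improves its worst-case exponent. Where this guarantee falls short of the minimax rate, the loss comes from latent matching itself.

We have not determined the logarithmic factors or bounded the cost of optimization. Theorem 3 uses a uniform prior and periodic boundary conditions. The lower bounds are worst-case statements over well-specified classes, so a particular class with additional structure may behave better.

# Appendix

## A Additional Notation

Write $\rho f=\int f\,d\rho$ and $Z_i=\tilde E(X_i)$. Under A1, the $Z_i$ are i.i.d. from $\nu$, $X_i=\tilde G(Z_i)$, and $\tilde E\circ\tilde G=\mathrm{id}$ on $\operatorname{supp}\nu$. Maps act on $Z=(Z_1,\dots,Z_n)$ one point at a time.

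Put $a=H^{1/2-1/s}n^{-1/2}$. Sums over $w$ run over $1/8,1/16,\dots,b$. We always have $b\gtrsim1/n$, so they have $O(\log n)$ terms.

At a fixed scale, abbreviate $\psi_u=\psi_{w,u}$ and $q_u=q_{w,u}$. Let $\Lambda=\xi+w\mathbb Z^\ell$ be a shifted grid in $\mathbb T^\ell$, and let $\langle\cdot\rangle$ denote the average over a uniform shift $\xi$. Define
$$
d_w(\rho)=\Big\langle\sum_{u\in\Lambda}|(\rho-\nu)\psi_u|\Big\rangle,\qquad
\hat M_w=\Big\langle\sum_{u\in\Lambda}\sum_{i\ne j}\frac{(\psi_u(Y_i)-\nu\psi_u)(\psi_u(Y_j)-\nu\psi_u)}{n(n-1)\,q_u}\Big\rangle .
$$
Since $\langle\sum_{u\in\Lambda}f(u)\rangle=w^{-\ell}\int f$, the Coulomb penalty is $\hat M=\sum_ww^2\hat M_w$.

On each grid, $\sum_u\psi_u=1$, $\sum_uq_u\le C$ and $\nu\psi_u\le q_u$. By A2, the set $\Lambda_0=\{u\in\Lambda:\nu\psi_u>0\}$ has at most $Cw^{-s}$ points. For a probability measure $\rho$, the numbers $(\rho-\nu)\psi_u$ sum to zero and are nonnegative outside $\Lambda_0$. Hence
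$$
\sum_{u\in\Lambda}|(\rho-\nu)\psi_u|\le2\sum_{u\in\Lambda_0}|(\rho-\nu)\psi_u| .\tag{2}
$$

## B Proofs of the Upper Bounds

### B.1 Misspecification Error

Let $(G^*,E^*)\in\mathcal A$ attain $\Delta:=\Delta_{\rm miss}$.

**Lemma 6.** *If $\Delta\le b$, then $\widehat{\mathrm{Rec}}(G^*,E^*)\lesssim\Delta^2$ almost surely, and $\mathbb E\hat M(E^*)\precsim\Delta^2$.*

*Proof.* We have $|x-G^*(E^*(x))|\le(1+L)\Delta$ for $\mu$-a.e. $x$. Next, $|\psi_u(E^*(x))-\psi_u(\tilde E(x))|$ is at most $C\Delta/w$, and it vanishes unless $\tilde E(x)\in u+[-2w,2w]^\ell$. Therefore
$$
\mathbb E\hat M_w(E^*)=\Big\langle\sum_u\frac{((E^*_\sharp\mu-\nu)\psi_u)^2}{q_u}\Big\rangle\lesssim\frac{\Delta^2}{w^2}\Big\langle\sum_uq_u\Big\rangle\lesssim\frac{\Delta^2}{w^2}.\qquad\blacksquare
$$

### B.2 Bounding the Generalization Gap

The first two lemmas are versions of standard estimates.

**Lemma 7.** *For every probability measure $\rho$, $\;W_1(\rho,\nu)\lesssim\sum_ww\,d_w(\rho)+b\,\|\rho-\nu\|_{\rm TV}$.*

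*Proof.* Let $f$ be 1-Lipschitz with $f(0)=0$. Fix $\xi$ and set $I_wf=\sum_{u\in\Lambda}f(u)\psi_u$, so that $\|f-I_wf\|_\infty\lesssim w$. The grids are nested. Hence $I_wf-I_{2w}f$ is a combination of the $\psi_{w,u}$ with coefficients $O(w)$. The coefficients of $I_{1/8}f$ are bounded. Integrate the telescoping expansion of $f$ against $\rho-\nu$, and average over $\xi$. ∎

**Lemma 8.** *If $\mathcal F$ is a class of $C$-Lipschitz functions with $\log|\mathcal F|\precsim H$, then $\mathbb E\max_{\mathcal F}|(\hat\mu_n-\mu)f|^2\precsim a^2$.*

*Proof.* Subtract constants so that the functions are uniformly bounded. The support of $\mu$ is covered by $C\epsilon^{-s}$ balls of radius $\epsilon$. Rounding the values at their centers bounds the uniform entropy of $\mathcal F$ on this support by $C\epsilon^{-s}\log(e/\epsilon)$. The entropy is also at most $\log|\mathcal F|$. Split Dudley's integral at $\epsilon=H^{-1/s}$ to see that the expected maximum is $\precsim a$. Its variance is $O(1/n)$ by the Efron–Stein inequality. ∎

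**Lemma 9 (Lower tail).** *Let $Y_1,\dots,Y_n$ be i.i.d. from an arbitrary $\rho$, with empirical measure $\hat\rho$.*

*(a) Always $\hat M_w\ge-Cw^{-s}/n$. If $w^{-s}\le n$, then $\hat M_w\ge c\,d_w(\hat\rho)^2-Cw^{-s}/n$.*

*(b) For every $t\ge\log(en)$, with probability at least $1-e^{-t}$,*
$$\hat M_w\ge c\,d_w(\rho)^2-C\big(\sqrt{w^{-s}t}+t\big)/n .$$

*Proof.* Set
$$
S_u=\sum_i\psi_u(Y_i),\quad R_u=\sum_i\psi_u(Y_i)^2,\quad m_u=n\,\nu\psi_u,\quad Q_u=nq_u,\quad\eta_u=\frac{(S_u-m_u)^2-R_u}{Q_u}.
$$
The terms of $\hat M_w$ outside $\Lambda_0$ are nonnegative. Expanding the others and using $\sum_u(\nu\psi_u)^2/q_u\le1$ gives
$$
(n-1)\hat M_w\ge\Gamma-1,\qquad\Gamma=\Big\langle\sum_{u\in\Lambda_0}\eta_u\Big\rangle .\tag{3}
$$
We drop the subscript $u$ when convenient. Since $R\le S\wedge S^2$,
$$
(S-x)^2-R\ge-2x\qquad\text{for all }x\ge0.\tag{4}
$$
For $S\le1$, this follows from $R\le S^2$. For $S\ge1$, use $(S-x)^2-S+2x=(S-x-1)^2+S-1$.

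(a) By (4) and $m\le Q$, we have $\eta\ge-2$, which proves the first claim. Also $R\le S\le m+\frac12+\frac12(S-m)^2$. Thus
$$
\eta+2\ge\frac{(S-m)^2-R+2Q}{Q+1}\ge\frac{(S-m)^2}{2(Q+1)}-\frac12 .
$$
If $w^{-s}\le n$, then $\sum_{\Lambda_0}(Q_u+1)\lesssim n$. The second claim follows from Cauchy–Schwarz, (2), (3) and Jensen's inequality in $\xi$.

(b) First replace the sample by a Poisson process of intensity $n\rho$, keeping the definition of $\Gamma$. Put $p=n\,\rho\psi_u$ and $\zeta=(S-p)^2-R$. The Poisson moment formulas and (4) give
$$
\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=2(n\,\rho\psi_u^2)^2\le2p^2,\qquad\zeta\ge-2p .
$$
Interpret $\zeta/p$ as zero if $p=0$. We claim that
$$
\eta\ge\gamma\,\zeta/p+\beta(S-p)+g\tag{5}
$$
for deterministic numbers satisfying
$$
0\le\gamma\le4,\qquad|\beta|\le8,\qquad\beta^2p\le18g,\qquad g\ge\frac{(p-m)^2}{Q+p}.
$$
If $p\le4Q$, then (5) is an identity with $\gamma=p/Q$, $\beta=2(p-m)/Q$ and $g=(p-m)^2/Q$. If $p>4Q$, then $S^2-R\ge0$ yields
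$$
\eta\ge\frac{4(S^2-R)}p-2S=\frac{4\zeta}p+6(S-p)+2p .
$$
This proves the claim.

For $x\ge-8$ we have $e^{-x}\le1-x+Cx^2$. Together with the Poisson exponential formula, this gives, for $0\le\theta\le1$,
$$
\mathbb Ee^{-\theta\gamma\zeta/p}\le e^{C\theta^2},\qquad\mathbb Ee^{-\theta\beta(S-p)}\le e^{C\theta^2g}.
$$
Split the grid into its $2^\ell$ parity classes. Within a class the sets $\{\psi_u>0\}$ are disjoint, so the corresponding variables are independent. Hölder's inequality shows that, for $\theta$ below a small constant,
$$
\mathbb E\exp\Big(-\theta\sum_{\Lambda_0}\big(\eta_u-\tfrac12g_u\big)\Big)\le\exp\Big(C\theta^2|\Lambda_0|-\big(\tfrac\theta2-C\theta^2\big)\sum_{\Lambda_0}g_u\Big)\le e^{C\theta^2w^{-s}} .
$$
By Jensen's inequality, the bound persists when the sum in the exponent is averaged over $\xi$. Moreover, $\sum_u(Q_u+p_u)\lesssim n$. Cauchy–Schwarz and (2) therefore give $\langle\sum_{\Lambda_0} g_u\rangle\ge cn\,d_w(\rho)^2$.

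Chernoff's bound now yields
$$\Gamma\ge cn\,d_w(\rho)^2-C\big(\sqrt{w^{-s}t}+t\big)$$
outside an event of probability $e^{-2t}$. The process has exactly $n$ points with probability at least $1/(en)\ge e^{-t}$. Condition on this event and apply (3). ∎

For a class of encoders and a sufficiently small constant $c_0>0$, define
$$
\Xi_w=w^2\max_E\big(c_0\,d_w(E_\sharp\mu)^2-\hat M_w(E)\big)_+ .
$$

**Lemma 10.** *Suppose that the encoders are $L$-Lipschitz and that the logarithm of their number is $\precsim H$.*

*(a) If $w^{-s}\le H$, then $\mathbb E\,\Xi_w\precsim a^2$.*

*(b) For every $w$, $\;\mathbb E\,\Xi_w\precsim w^2(\sqrt{w^{-s}H}+H)/n$.*

*Proof.* For (a), consider the deterministic function
$$\phi_E=w\Big\langle\sum_u\operatorname{sign}\big((E_\sharp\mu-\nu)\psi_u\big)\,\psi_u\Big\rangle .$$
It is $C$-Lipschitz, and
$$
w\,d_w(E_\sharp\mu)=(E_\sharp\mu-\nu)\phi_E\le w\,d_w(E_\sharp\hat\mu_n)+|(\hat\mu_n-\mu)(\phi_E\circ E)| .
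$$
Square this and apply Lemmas 8 and 9(a), noting that $w^{2-s}/n\le a^2$. For (b), take a union bound in Lemma 9(b) and integrate the tail. ∎

### B.3 Proofs of Lemma 1 and Corollary 5

Comparing the objective at $(\hat G,\hat E)$ with its value at $(G^*,E^*)$ gives
$$
\widehat{\mathrm{Rec}}(\hat G,\hat E)+c_0\lambda\sum_ww^2d_w(\hat E_\sharp\mu)^2\le C\Delta^2+\lambda\hat M(E^*)+\lambda\sum_w\Xi_w+\Delta_{\rm opt}.\tag{6}
$$
For $w\ge H^{-1/s}$, use Lemma 10(a). For $b\le w<H^{-1/s}$, Lemma 10(b) gives $\mathbb E\,\Xi_w\precsim w^{2-s/2}\sqrt H/n$. This expression is monotone in $w$. It equals $a^2$ at $w=H^{-1/s}$ and is $O(b^2)$ at $w=b$.

By Lemma 6, the right side of (6) has expectation $\precsim a^2+b^2+\Delta_{\rm opt}$. Lemma 7 and Cauchy–Schwarz then bound $\mathbb EW_1(\hat E_\sharp\mu,\nu)$. The reconstruction part of $V$ is at most $\widehat{\mathrm{Rec}}(\hat G,\hat E)^{1/2}$ plus the largest empirical deviation of the functions $|x-G(E(x))|$. Lemma 8 controls this deviation. This proves Lemma 1, and (1) gives the WAE upper bound in Theorem 2.

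For Corollary 5, choose an $n^{-\ell-2}$-net of $\mathcal A$ in the uniform norm, with members in $\mathcal A$. Its log-cardinality is $\precsim W$ by (D4). The kernel has Lipschitz constant $\precsim b^{1-\ell}\lesssim n^{\ell-1}$. Replacing the fitted pair by its nearest net element therefore changes the objective and the generation error by $O(1/n)$. Apply Lemma 1 to the net. ∎

### B.4 The WAE Upper Bound in Theorem 3

Here $\nu$ is uniform, $s=\ell$ and $H=h^{-\ell}$. Thus $a=h^{\alpha_e}$ and $b\gtrsim n^{-1/\ell}$.

**Lemma 11.** *Fix $\beta>0$, and consider real functions $f$ on $\mathbb T^\ell$ with $\|f\|_{C^\beta}\le C$.*

*(a) $\|f\|_{L^1}\lesssim b^{-\ell}\int|\nu(f\psi_{b,u})|\,du+b^\beta$.*

*(b) With probability at least $1-1/n$, all such $f$ satisfy $\|f\|_{L^1}\lesssim\frac1n\sum_i|f(Z_i)|+(\log n/n)^{\beta/\ell}$.*

*Proof.* By equivalence of norms on polynomials, there is an integer $K$ with the following property. If a cube $B$ is cut into $K^\ell$ equal subcubes, every polynomial $P$ of degree below $\beta$ satisfies $\pm P\ge\frac12\sup_B|P|$ on one of them. Apply this to a Taylor polynomial of $f$. If $B$ has side $t$, then on some subcube $B'$ and for one sign,
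$$
\pm f\ge\tfrac12\sup_B|f|-Ct^\beta .\tag{7}
$$

For (a), center $B$ at $y$ and take $t=4Kb$. The points $u$ with $\operatorname{supp}\psi_{b,u}\subset B'$ have volume $(2b)^\ell$. Hence $|f(y)|\lesssim b^{-2\ell}\int_B|\nu(f\psi_{b,u})|\,du+b^\beta$. Integrate over $y$.

For (b), partition the torus into cubes of side $t\asymp(\log n/n)^{1/\ell}$, with a large implied constant. By Chernoff's bound, with probability at least $1-1/n$ every subcube contains $\gtrsim nt^\ell$ sample points. Sum (7) over the sample points in the selected subcubes. ∎

Call $E$ *regular* if $T=E\circ\tilde G$ satisfies $|Tz-Tz'|\ge|z-z'|/(2L^2)$. Such a $T$ is a diffeomorphism of the torus. The density of $E_\sharp\mu$ is then $\rho=|\det DT^{-1}|$, and $\|\rho\|_{C^{\alpha_g-1}}\le C$.

**Lemma 12.** *Restrict the maximum defining $\Xi_w$ to the regular encoders of $\mathcal A$. For $w\gtrsim n^{-1/\ell}$,*
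$$
\mathbb E\,\Xi_w\precsim w^2\big(w^{-\ell/2}\Theta+H\big)/n,\qquad\Theta=1\vee h^{\alpha_e-1-\ell/2}.
$$

*Proof.* Let $\varphi_w=w^{-\ell}\psi_{w,0}$ and $\kappa_w=\varphi_w*\varphi_w$. Hoeffding's decomposition gives
$$
(4^\ell+1)\hat M_w(E)=\frac1{n(n-1)}\sum_{i\ne j}\kappa_w(TZ_i-TZ_j)-1=m_T+\frac2n\sum_i\big(f_T(Z_i)-\nu f_T\big)+U_T .
$$
Here $U_T$ is the degenerate part, and
$$
m_T=\|\varphi_w*(\rho-1)\|_{L^2}^2\ge d_w(\rho)^2,\qquad f_T=(\kappa_w*(\rho-1))\circ T .
$$
Since $\rho$ is bounded, $|f_T|\le C$ and $\nu f_T^2\le Cm_T$. Apply Bernstein's inequality and a union bound. Simultaneously for all $T$, the linear term has absolute value at most $m_T/2$ plus a nonnegative variable of mean $\precsim H/n$.

It remains to bound $U_T$. Decoupling (D1), followed by symmetrization in each sample, gives
$$
\mathbb E\max_T|U_T|\lesssim n^{-2}\,\mathbb E\max_T|\varepsilon^\top A_T\varepsilon'|,\qquad(A_T)_{ij}=\mathbf 1_{i\ne j}\,\kappa_w(TZ_i-TZ_j^\dagger).
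$$
Here $Z^\dagger$ is an independent sample, and $\varepsilon,\varepsilon'$ are independent vectors of random signs.

By regularity, an entry vanishes unless $|Z_i-Z_j^\dagger|\le Cw$. Let $T'$ come from another regular encoder, and put $\theta=\|DT-DT'\|_\infty$. Integrating the derivatives along the segment from $Z_j^\dagger$ to $Z_i$ shows that
$$
|(A_T-A_{T'})_{ij}|\le C\theta w^{-\ell}\,\mathbf 1\{|Z_i-Z_j^\dagger|\le Cw\}.
$$
Let $N_*$ be the largest number of points of either sample in a ball of radius $Cw$, so that $\mathbb EN_*\precsim nw^\ell$. Counting nonzero entries in rows and columns gives
$$
\|A_T-A_{T'}\|_F\lesssim\theta w^{-\ell}\sqrt{nN_*},\qquad\|A_T-A_{T'}\|_{\rm op}\lesssim\theta w^{-\ell}N_* .
$$
Each $A_T$ itself satisfies these bounds with $\theta=1$.

Now $DT=(DE\circ\tilde G)D\tilde G$. Cover $\operatorname{supp}\mu$ by balls of radius $\theta^{1/(\alpha_e-1)}$, and round the Taylor coefficients of $DE$ on each. The entropy of the class $\{DT\}$ at scale $\theta$ is thus
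$$t(\theta)\precsim H\wedge\theta^{-\ell/(\alpha_e-1)}\log(e/\theta).$$
Splitting at $\theta=h^{\alpha_e-1}$ gives $\int_0^1\sqrt{1+t(\theta)}\,d\theta\precsim\Theta$. Finally, chain over dyadic values of $\theta$, using (D2) at each step:
$$
\mathbb E\max_T|U_T|\precsim\frac1n\int_0^1\Big(w^{-\ell/2}\sqrt{1+t(\theta)}+1+t(\theta)\Big)d\theta\precsim\frac{w^{-\ell/2}\Theta+H}n .\qquad\blacksquare
$$

We now prove the upper bound in three steps.

*Step 1: $\mathbb E\,\Xi_w\precsim r_n^2$ for the regular encoders.* For $w\ge h$, this is Lemma 10(a). For $b\le w<h$, we have $w^2H/n\le a^2$. By Lemma 12, it remains to bound $w^{2-\ell/2}\Theta/n$.

- If $\ell\le4$, use $w<h$ and $\Theta\le h^{-\ell/2}$ to obtain $a^2$.
- If $\ell>4$ and $\Theta=1$, the bound is $b^{2-\ell/2}/n\lesssim b^{2\alpha_g}$, because $b\gtrsim n^{-2/(4\alpha_g+\ell-4)}$.
- If $\ell>4$ and $\Theta>1$, use $w^{2-\ell/2}\lesssim n^{1/2-2/\ell}\le\sqrt n\,h^2$ to obtain $h^{\alpha_e+1-\ell/2}/\sqrt n=a^2$.

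*Step 2: the fitted encoder is regular.* We have $w^{2-\ell/2}/n\lesssim r_n^2$ for all $w\ge b$. Lemma 10(b), applied to the single encoder $E^*$, gives $\mathbb E\hat M(E^*)_-\precsim r_n^2$. Lemma 6 then gives $\mathbb E\hat M(E^*)_+\precsim r_n^2$.

Let $\Omega$ be the event that Lemma 11(b) holds with $\beta=\alpha_g$ and that $\hat M(E^*)\le c_1$, for a small constant $c_1$. Then $\mathbb P(\Omega^c)\precsim r_n^2$. By Lemma 9(a), every encoder satisfies $\hat M(E)\ge-C\sum_ww^{2-\ell}/n=-o(1)$. Hence $\widehat{\mathrm{Rec}}(\hat G,\hat E)\le\lambda c_1+o(1)$ on $\Omega$.

Embed $\mathbb T^d$ smoothly in $\mathbb R^{2d}$, and put $\hat T=\hat E\circ\tilde G$. Apply Lemma 11(b) to the coordinates of $\hat G\circ\hat T-\tilde G$. On $\Omega$,
$$
\int|x-\hat G(\hat E(x))|\,d\mu\lesssim\widehat{\mathrm{Rec}}(\hat G,\hat E)^{1/2}+(\log n/n)^{\alpha_g/\ell}.\tag{8}
$$
The map $\tilde E\circ\hat G\circ\hat T$ is therefore close to the identity in $L^1$. It is bounded in $C^{\alpha_g}$ with $\alpha_g>1$, so by Arzelà–Ascoli it is also close in $C^1$. For small $c_1$, it is a diffeomorphism with 2-Lipschitz inverse. Thus $\hat E$ is regular on $\Omega$.

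*Step 3: conclusion.* On $\Omega$, inequality (6) holds with the restricted $\Xi_w$ and with $\hat M(E^*)_+$ in place of $\hat M(E^*)$. The resulting right side is nonnegative and has mean $\precsim r_n^2$. Lemma 7, together with Lemma 11(a) for $f=\rho-1$, gives
$$
W_1(\hat E_\sharp\mu,\nu)\lesssim\sum_ww\,d_w(\hat E_\sharp\mu)+b^{\alpha_g}.
$$
Combine this with (8), and use $V\le C$ outside $\Omega$. We obtain $\mathbb EV(\hat G,\hat E)\precsim r_n$. ∎

### B.5 The Unrestricted Benchmarks

Given candidate distributions $\mu_1,\dots,\mu_K$, let $\mathcal F$ contain an optimal 1-Lipschitz potential for each pair. Choose $\hat k$ to minimize $\max_{\mathcal F}|(\mu_k-\hat\mu_n)f|$. The triangle inequality gives
$$
W_1(\mu_{\hat k},\mu)\le3\min_kW_1(\mu_k,\mu)+2\max_{\mathcal F}|(\hat\mu_n-\mu)f| .
$$
With the candidates $G_\sharp\nu$, Lemma 8 yields $\mathfrak R_n(\mathfrak L(H))\precsim a$.

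For $\mathfrak H$, use half the sample to fit one generator to each encoder by minimizing $\widehat{\mathrm{Rec}}$. By Lemma 6, the estimate (8), and (1), the candidate belonging to $E^*$ has expected error $\precsim\Delta+n^{-\alpha_g/\ell}$. Selection on the other half adds $\precsim h^{\alpha_e}$.

Finally, we construct a class that serves every $\mu$ satisfying A1. Each support meets at most $Ch^{-\ell}$ cubes of a grid of side $ch$ in $\mathbb T^d$. There are at most $\exp(Ch^{-\ell}\log n)$ such collections of cubes. For each collection, take an $h^{\alpha_e}$-net of the encoder ball in the uniform norm on its union. Rounding Taylor coefficients shows that $\exp(Ch^{-\ell}\log n)$ encoders suffice. Pair the union of these nets with an $h^{\alpha_e}$-net of the generator ball.

## C Proofs of the Lower Bounds

Let $\iota:\mathbb T^\ell\to\mathbb T^d$ append zeros, and let $\pi$ be the projection onto the first $\ell$ coordinates.

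### C.1 A Family of Distortions

Let $\nu$ be as in Theorem 2. For a small $b$, choose $N\asymp b^{-s}$ disjoint balls $B_k=B(x_k,2b)$ centered in $\operatorname{supp}\nu$. Each has mass $\asymp b^s$. In $B_k$, write
$$z-x_k=b\,(r\cos\vartheta,\ r\sin\vartheta,\ v).$$
Under $\nu$ conditioned on $B_k$, the angle $\vartheta$ is uniform and independent of $(r,v)$.

Fix a smooth cutoff $\chi(r,v)\in[0,1]$ supported in $\{\frac14<r<1,\ |v|<1\}$ and equal to one on $\{\frac12\le r\le\frac34,\ |v|\le\frac12\}$. Given phases $\omega_k$, an amplitude $\delta\le\frac12$ and a pattern $\sigma\in\{0,1\}^N$, define $T_\sigma$ on $B_k$ by
$$
\vartheta\mapsto\vartheta+\sigma_k\,\delta\,\chi(r,v)\sin(\vartheta+\omega_k),
$$
and as the identity elsewhere. This diffeomorphism preserves each $B_k$ and the support of $\nu$. If $\delta\lesssim b^{\alpha-1}$, then $\|T_\sigma\|_{(\alpha)}$ and $\|T_\sigma^{-1}\|_{(\alpha)}$ are bounded.

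The functions $f_k=b\chi\cos(\vartheta+\omega_k)\mathbf 1_{B_k}$ are $C$-Lipschitz and have disjoint supports. For $0\le t\le\frac12$,
$$
\int_0^{2\pi}\cos(\vartheta+t\sin\vartheta)\,d\vartheta=-\int_0^{2\pi}\sin\vartheta\,\sin(t\sin\vartheta)\,d\vartheta\le-ct .
$$
Testing against signed sums of the $f_k$ therefore gives
$$
W_1\big((T_\sigma)_\sharp\nu,(T_{\sigma'})_\sharp\nu\big)\gtrsim\delta\,b^{s+1}\|\sigma-\sigma'\|_1 .\tag{9}
$$

### C.2 Lower Bounds for All Estimators

Take $b=cH^{-1/s}$ and $\delta=c\sqrt{H/n}$, and let $\sigma$ vary on $H$ of the balls. The $2^H$ pairs $(\iota\circ T_\sigma,\,T_\sigma^{-1}\circ\pi)$ form a common class for the distributions $(\iota\circ T_\sigma)_\sharp\nu$. Neighboring distributions have squared Hellinger distance $\lesssim\delta^2b^s\lesssim1/n$. By (9) and (D3),
$$\mathfrak R_n(\mathfrak L(H))\gtrsim\delta b\asymp a .$$
For uniform $\nu$ and $H=\lfloor h^{-\ell}\rfloor$, we have $\delta\asymp b^{\alpha_e-1}$. The same construction gives $\mathfrak R_n(\mathfrak H)\gtrsim h^{\alpha_e}$.

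For the support term, take $b=cn^{-1/\ell}$ and a nonzero smooth function $\phi$ supported in the unit ball. Set
$$g_\sigma(z)=b^{\alpha_g}\sum_k\sigma_k\,\phi((z-x_k)/b).$$
The generators $z\mapsto(z,g_\sigma(z),0)$ share the encoder $\pi$. The test function $x\mapsto|x_{\ell+1}-g_{\sigma'}(\pi x)|$ separates their distributions by $cb^{\alpha_g+\ell}\|\sigma-\sigma'\|_1$. Neighbors have squared Hellinger distance $\lesssim b^\ell$. By (D3), $\mathfrak R_n(\mathfrak H)\gtrsim n^{-\alpha_g/\ell}$.

### C.3 The Additional Term in Theorem 2

Fix a penalty $D$, and let $\mu=\iota_\sharp\nu$. Take $\delta=\frac12$ and $b=c(H/n^2)^{1/s}$. For small $c$ we have $N\ge H$. Divide the balls into $H$ groups, each containing at least $N/(2H)$ balls.

Allow the zero pattern and the indicators of unions of at least $H/2$ groups. Let
$$
\mathcal A_\omega=\{(\iota\circ T_\sigma^{-1},\ T_\sigma\circ\pi):\sigma\text{ is allowed}\}.
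$$
This class has at most $2^H$ members, all with zero reconstruction error. The zero pattern gives the true pair. Every other pair $(G,E)$ satisfies $E\circ G=\mathrm{id}$, so (9) implies
$$
W_1(G_\sharp\nu,\mu)\gtrsim W_1(\nu,E_\sharp\mu)\gtrsim b .
$$

Choose the phases independently and uniformly. Let $\mathcal I$ record which ball, if any, contains each $Z_i$. The expected number of pairs of sample points sharing a ball is at most $Cn^2b^s\le H/8$. Thus, with probability at least $3/4$, fewer than $H/2$ groups contain such a pair. On this event, let $\sigma(\mathcal I)$ be the indicator of all the other groups. It is an allowed nonzero pattern.

Condition on $\mathcal I$ and on all coordinates $(r,v)$. Each point moved by $T_{\sigma(\mathcal I)}$ is alone in its ball and has its own phase. Its angle $\vartheta$ is uniform, and $\vartheta+\omega_k$ is uniform and independent of $\vartheta$. Its increment is therefore symmetric and independent of $\vartheta$, so its old and new angles are exchangeable. Different points are independent. Consequently $(Z,T_{\sigma(\mathcal I)}Z)$ is exchangeable, and
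$$
\mathbb P\big(D(T_{\sigma(\mathcal I)}Z)\le D(Z)\,\big|\,\mathcal I\big)\ge\tfrac12 .
$$

With probability at least $3/8$, some nonzero pattern is thus a minimizer. After tie-breaking, the WAE returns one with probability at least $3/16$. By Fubini's theorem, this holds for some fixed choice of phases. Hence $\mathfrak R_n^{\rm WAE}(\mathfrak L(H))\gtrsim b$. Together with B.3, B.5 and C.2, this proves Theorem 2. ∎

### C.4 The Additional Term in Theorem 3

For $\ell\le4$, the third term of $r_n$ is dominated by the second. Assume $\ell\ge5$ and write $z=(z',z'')\in\mathbb T^2\times\mathbb T^{\ell-2}$. All latent maps below fix $z''$. Condition for now on any randomness in $D$.

*Step 1: ranks.* Order configurations lexicographically, first by $D$ and then by the first coordinate of the first point. Let $F(Z)$ be the conditional probability, given $Z$, that $(\tilde Z',Z'')$ precedes $Z$, where $\tilde Z'$ is an independent uniform sample.

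This order has no atoms, so $F(Z)$ is uniform on $[0,1]$ given $Z''$. In particular,
$$
\mathbb E|F(\tilde Z',Z'')-F(Z)|=\tfrac13 .\tag{10}
$$
Moreover, $F(TZ)<F(Z)$ implies $D(TZ)\le D(Z)$.

*Step 2: resampling in $O(\log n)$ smooth steps.* Let $A$ act on $z'$ by the matrix $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Divide $\mathbb T$ into $n^3$ equal arcs. In arc $k$, choose a smooth bump $\chi_k$ that equals one outside a fraction $n^{-2}$ of the arc and has $j$th derivative $O(n^{5j})$. Define
$$
J(z)=\Big(z'+\sum_kU_k\chi_k(z_3),\ z''\Big),
$$
where the $U_k$ are independent and uniform on $[0,\eta]^2$, with $\eta=n^{-5\lceil\alpha_g\rceil}$. Both $A$ and $J$ preserve $\nu$. They and their inverses have bounded $\|\cdot\|_{(\alpha_g)}$.

Let $m$ be even and $p\in\mathbb Z^2\setminus\{0\}$. The matrix $A$ is symmetric, with eigenvalues $\gamma^{\pm1}$ for some $\gamma>2$. Since $A^{m/2}p$ is a nonzero integer vector,
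$$
|p|^2+|A^mp|^2=(\gamma^m+\gamma^{-m})|A^{m/2}p|^2\ge2^m .
$$
The Fourier coefficients of the law of $U_k$ satisfy $|\hat U(p)|\le1/(\eta|p|)$ and $\sum_p|\hat U(p)|^2=\eta^{-2}$. Hence
$$
\sum_{p\ne0}|\hat U(A^mp)|^2|\hat U(p)|^2\le4\eta^{-4}2^{-m}.
$$
For a suitable even $m=O(\log n)$, Parseval's identity shows that $A^mU_1+U_2$ is within total variation $n^{-2}$ of uniform on $\mathbb T^2$.

With probability $1-O(1/n)$, the third coordinates of the sample lie in distinct arcs, at points where the bumps equal one. Let $J_1,J_2$ be independent copies of $J$. The pair $(Z,J_2A^mJ_1Z)$ is then within total variation $O(1/n)$ of $(Z,(\tilde Z',Z''))$.

For a random map $R$ independent of $Z$, write $e(R)=\mathbb E|F(RZ)-F(Z)|$. Each intermediate configuration in the composition has law $\nu^{\otimes n}$ and is independent of the next map. By (10) and the triangle inequality, $2e(J)+m\,e(A)\ge\frac14$. Let $R$ equal $J$ or $A$ with probabilities $2/(m+2)$ and $m/(m+2)$. Then
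$$
e(R)\ge\tau:=\frac1{4(m+2)} .\tag{11}
$$

*Step 3: an undetectable distortion.* Use the balls of C.1 and a bump $\phi$ as in C.2, with $|\partial_1\phi|\le1$. Put $\delta=\frac12b^{\alpha_g-1}$. For independent random signs $\sigma_k$, define $S$ by
$$
S^{-1}(z)=z+b\delta\sum_k\sigma_k\,\phi((z-x_k)/b)\,e_1 .
$$
Both $S$ and $S^{-1}$ have bounded $\|\cdot\|_{(\alpha_g)}$. The density of $S_\sharp\nu$ is $1+\delta f$, where $f(z)=\sum_k\sigma_k(\partial_1\phi)((z-x_k)/b)$. Testing against $bf$ gives $W_1(S_\sharp\nu,\nu)\gtrsim b^{\alpha_g}$ for every choice of signs.

Ingster's second-moment computation bounds the chi-square divergence between the laws of $SZ$ and $Z$ by
$$
\mathbb E_{\sigma,\sigma'}\Big(1+\|\partial_1\phi\|_{L^2}^2\,\delta^2b^\ell\sum_k\sigma_k\sigma_k'\Big)^n-1\le\exp(Cn^2\delta^4b^\ell)-1 .
$$
Choose $b=c(n\log n)^{-2/(4\alpha_g+\ell-4)}$. The two laws are then within total variation $\tau/4$.

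*Step 4: the wrong encoder wins.* Let $T$ equal $S$ or $S\circ R$ with equal probabilities, all choices being independent. Since $R$ preserves $\nu$, the triangle inequality and (11) give $e(S)+e(S\circ R)\ge\tau$.

The variable $\zeta=F(TZ)-F(Z)\in[-1,1]$ therefore satisfies $\mathbb E|\zeta|\ge\tau/2$. By Step 3, $|\mathbb E\zeta|\le\tau/4$. It follows that
$$
\mathbb P\big(D(TZ)\le D(Z)\big)\ge\mathbb P(\zeta<0)\ge\tfrac12\big(\mathbb E|\zeta|-\mathbb E\zeta\big)\ge\tau/8 .
$$
The law of $T$ does not depend on $D$. Average over the randomness in $D$, and fix a realization of $T$ for which the bound holds.

Define
$$G_0(z)=(z,(Tz)',0)\in\mathbb T^d,\qquad G_1=G_0\circ T^{-1},\qquad\mu=(G_0)_\sharp\nu .$$
Let $E_0$ and $E_1$ be the coordinate projections satisfying $E_0\circ G_0=\mathrm{id}$ and $E_1\circ G_0=T$. Both pairs $(G_0,E_0)$ and $(G_1,E_1)$ reconstruct exactly, and the first is the true pair. The WAE returns the second with probability at least $\tau/16$.

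Since $E_1$ is 1-Lipschitz and $E_1\circ G_1=\mathrm{id}$, the generation error of that pair is at least $W_1(\nu,T_\sharp\nu)\gtrsim b^{\alpha_g}$. Thus
$$
\mathfrak R_n^{\rm WAE}(\mathfrak H)\gtrsim\frac{(n\log n)^{-2\alpha_g/(4\alpha_g+\ell-4)}}{\log n}.
$$
Together with B.4, B.5 and C.2, this proves the rates in Theorem 3. Its last assertion follows by comparing the three exponents. ∎

### C.5 Proof of Proposition 4

Take $m=\lceil C\log n\rceil$, and define $S^{-1}(z)=z+\frac1{4\pi}m^{-\alpha}\sin(2\pi mz_1)e_1$. The density of $S_\sharp\nu$ is $\rho=1+\frac12m^{1-\alpha}\cos(2\pi mz_1)$. Testing against $m^{-1}\cos(2\pi mz_1)$ gives $W_1(\rho,\nu)\gtrsim m^{-\alpha}$.

With $A$ as in C.4, put $T=S\circ A$. Take $\mu=\iota_\sharp\nu$ and $\mathcal A=\{(\iota,\pi),(\iota\circ T^{-1},T\circ\pi)\}$. Both pairs reconstruct exactly, and the second has generation error $\gtrsim m^{-\alpha}$.

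The difference $D(SAZ)-D(AZ)$ is a U-statistic of the uniform sample $AZ$. Its kernel $\lambda[\kappa(Sy-Sy')-\kappa(y-y')]$ is $O(m^{-\alpha})$. Its conditional mean given $y$ is $\lambda(\kappa*(\rho-1))(Sy)$, which is $O(e^{-cm})$ by analyticity. By Hoeffding's decomposition, the difference has $L^2$ norm $O(e^{-cm}+m^{-\alpha}/n)=o(1/n)$.

The difference $D(AZ)-D(Z)$ is a degenerate U-statistic with the fixed kernel $\lambda(\kappa\circ A-\kappa)(z-z')$. This kernel is nonzero, since otherwise $\hat\kappa$ would be a nonzero constant on the infinite orbit of $e_1$. By (D5), $n(D(TZ)-D(Z))$ converges in law to a nonconstant variable of mean zero. The WAE therefore selects the second pair with probability bounded away from zero. ∎

## D Supporting Results from the Literature

**(D1) Decoupling** (de la Peña and Giné, 1999, Theorem 3.1.1). Let $g$ be a bounded kernel with values in a finite-dimensional normed space, and let $Z^\dagger$ be an independent copy of $Z$. Then $\mathbb E\|\sum_{i\ne j}g(Z_i,Z_j)\|\le C\,\mathbb E\|\sum_{i\ne j}g(Z_i,Z_j^\dagger)\|$, with $C$ universal.

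**(D2) Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For independent sign vectors, $|\varepsilon^\top A\varepsilon'|\le C(\sqrt t\,\|A\|_F+t\|A\|_{\rm op})$ with probability at least $1-2e^{-t}$.

**(D3) Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Let $\mu_\sigma$, $\sigma\in\{0,1\}^N$, satisfy $W_1(\mu_\sigma,\mu_{\sigma'})\ge\gamma\|\sigma-\sigma'\|_1$. If neighbors have squared Hellinger distance $O(1/n)$, every estimator has maximal risk $\gtrsim\gamma N$.

**(D4) Entropy of networks** (Suzuki, 2019, Lemma 3). ReLU networks on a cube, with depth $K$ and $W$ nonzero parameters bounded by $B\ge1$, have uniform entropy $O(WK\log(2BWK/\epsilon))$ at scale $\epsilon\le1$.

**(D5) Degenerate U-statistics** (Serfling, 1980, Section 5.5.2). For a fixed symmetric, square-integrable kernel with zero conditional means, $nU_n$ converges in law to $\sum_k\lambda_k(\xi_k^2-1)$. Here the $\lambda_k$ are its eigenvalues and the $\xi_k$ are independent standard Gaussians.
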